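\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[letterpaper,margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Zb}{\overline{Z}}
\newcommand{\Yb}{\overline{Y}}
\newcommand{\tg}{\widetilde{\gamma}}
\newcommand{\hk}{\hat{\kappa}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hG}{\widehat{G}_n}
\newcommand{\hH}{\widehat{H}_n}
\newcommand{\hR}{\widehat{R}_n}
\newcommand{\hQ}{\widehat{Q}_n}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{\textbf{A Short Proof of an Asymptotic Size Bound for a Subvector Anderson-Rubin Test with Conditional Heteroskedasticity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guggenberger, Kleibergen, and Mavroeidis (2024), GKM24 from now on, test a subvector hypothesis in the linear instrumental variables model by letting the data choose between a conditional Anderson-Rubin (AR) test and the AR/AR test of Andrews (2017). Their main result bounds the asymptotic size by the nominal size. It rests on a numerically checked inequality for the critical values in a $2\times2$ Wishart model. We give a short, self-contained proof that this inequality implies the size bound, for i.i.d.\ data under uniform moment and nondegeneracy conditions and for instruments of any strength. The proof removes two requirements of GKM24: a high-level condition on an estimator of the nuisance parameter, and a reduction in the level of the AR/AR test. With one nuisance coefficient, the inequality is also necessary for the conditional test to have correct asymptotic size. We show that the table printed in GKM24 does not satisfy it exactly (the size exceeds 5.03\% at nominal size 5\%), and we give data-dependent critical values that provably do.
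\end{abstract}

\section{Introduction}

Applied work with instrumental variables (IVs from now on) usually concerns a few coefficients of a larger model, and the remaining coefficients may be weakly identified. Tests that keep their size in this situation include the projection method of Dufour and Taamouti (2005), the subvector AR tests of Guggenberger, Kleibergen, Mavroeidis, and Chen (2012) and Guggenberger, Kleibergen, and Mavroeidis (2019, GKM19 from now on), and the two-step tests of Andrews (2017). GKM24 extend the conditional test of GKM19 from homoskedasticity to covariance matrices that are close to a Kronecker product (KP from now on). They switch to the AR/AR test of Andrews (2017) when the data speak against that structure. Their main result, Corollary 3, states that the combined test has asymptotic size at most the nominal size $\alpha$.

Their proof classifies drifting sequences by the rates at which the singular values of the first stage diverge. It then uses the eigenvalue limit theory of Andrews and Guggenberger (2019), Wedin's perturbation theorem, the proof of Theorem 5 in GKM19, and the size theorem of Andrews (2017). We know of no shorter proof. In later work, Hoekstra and Windmeijer (2026) condition on a different eigenvalue and rely on the same asymptotic argument and on simulations. Inoue, Jord\`{a}, and Kuersteiner (2025) study a different test, based on the continuous updating criterion and chi-square critical values.

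This paper gives a proof that uses none of these results. It has three steps.

First, in the Gaussian model, partialling out all but two columns reduces the problem to a $2\times2$ Wishart matrix. Write $\rho(c)$ for the size of the critical value function $c$ in that two-column model.

Second, we approximate the sample eigenvalues by those of a Gaussian matrix whose mean is \emph{allowed to depend on $n$}. The approximation comes from two singular value inequalities that hold for every mean. Identification strength therefore never has to be classified.

Third, we split sequences only according to whether the \emph{limit} of the covariance matrix is a KP. If it is not, the AR/AR test is selected. If it is, a rejection by either test implies that the conditional test rejects up to an $o_p(1)$ margin, so the selection is irrelevant.

For i.i.d.\ data under uniform moment and nondegeneracy conditions, the outcome is that the combined test has asymptotic size at most $\rho(c)$. This holds for every nonnegative nondecreasing $c$ bounded by the chi-square critical value. A direct proof of the validity of the AR/AR test is included. Comment 2 below Corollary \ref{main} explains how we read two nondegeneracy conditions of GKM24.

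The conclusion of GKM24 follows when $\rho(c)\leq\alpha$. For the tabulated critical values, this inequality is the numerical finding of GKM19 on which GKM24 also rely. We do not prove it for those tables, and it cannot be proved in full: for the table printed in GKM24 we show that $\rho(c)>5.03\%$ at $\alpha=5\%$. Their size statements should thus be read as approximate. We also give critical values for which the inequality has a proof of a few lines.

Section \ref{AKP} treats the conditional test, Section \ref{Het} the combined test, and Section \ref{CV} the critical values. All proofs are in the Appendix.

Notation: $||\cdot||$ is the Frobenius norm, $\sigma_1(A)\geq\sigma_2(A)\geq\dots$ are the singular values of $A$, and $\kappa_{\min}$ is the smallest eigenvalue. The matrix $M_A$ projects on the orthogonal complement of the columns of $A$. We write pd for symmetric positive definite and wpa1 for ``with probability approaching one''.

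\section{The Conditional Test under Approximate Kronecker Product Structure}\label{AKP}

The model is
\begin{equation}
y=Y\beta+W\gamma+\varepsilon,\qquad Y=\Zb\Pi_Y+V_Y,\qquad W=\Zb\Pi_W+V_W,
\end{equation}
with $y\in\Re^n$, $Y\in\Re^{n\times m_Y}$, $W\in\Re^{n\times m_W}$, and $\Zb\in\Re^{n\times k}$. Let $m_W\geq1$, $p:=m_W+1$, and $d:=k-m_W\geq1$. The hypothesis is $H_0:\beta=\beta_0$, and all probabilities are computed under it. With $\Yb_0:=y-Y\beta_0$ and $U:=(\varepsilon+V_W\gamma,V_W)$,
\begin{equation}\label{rf}
(\Yb_0,W)=\Zb\Pi_W(\gamma,I_{m_W})+U.
\end{equation}
A subscript $i$ denotes the transposed $i$-th row of a matrix.\medskip

\noindent\textbf{Assumption IID:} The vectors $(\varepsilon_i,\Zb_i',V_{Y,i}',V_{W,i}')$, $i\leq n$, are independent draws from a distribution $F$.\medskip

Define $Q_F:=E_F\Zb_i\Zb_i'$ and
\[
\overline{R}_F:=E_F(U_iU_i'\otimes\Zb_i\Zb_i'),\qquad R_F:=(I_p\otimes Q_F^{-1/2})\overline{R}_F(I_p\otimes Q_F^{-1/2}).
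\]
Fix $\delta_1,\delta_2>0$ and $B<\infty$. Let $\cF_0$ consist of all $(\gamma,\Pi_W,\Pi_Y,F)$ with $E_F\Zb_i(\varepsilon_i,V_{Y,i}',V_{W,i}')=0$ and
\begin{equation}
E_F||U_i\otimes\Zb_i||^{2+\delta_1}\leq B,\qquad E_F||\Zb_i||^{4+2\delta_1}\leq B,\qquad\kappa_{\min}(Q_F)\geq\delta_2.
\end{equation}
Given $a_n\to0$, the approximate KP (AKP) space $\cF_{AKP,a_n}$ is the subset of $\cF_0$ on which
\[
||\overline{R}_F-G_F\otimes\overline{H}_F||\leq a_n
\]
for some symmetric $G_F\in\Re^{p\times p}$ and $\overline{H}_F\in\Re^{k\times k}$ with eigenvalues at least $\delta_2$ and $G_{F,11}=1$. Parameter spaces are taken to be nonempty. The asymptotic size of a test $\varphi$ on a space $\cF$, which may depend on $n$, is $AsySz(\varphi;\cF):=\limsup_n\sup_{\cF}P(\varphi=1)$.\medskip

\textbf{The KP estimator:} Let $\hQ:=n^{-1}\Zb'\Zb$, $Z:=\Zb\hQ^{-1/2}$, and
\[
f_i:=(M_Z(\Yb_0,W))_i\otimes Z_i,\qquad\hR:=n^{-1}\textstyle\sum_if_if_i'.
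\]
Let $(\hG,\hH)$ minimize $||G\otimes H-\hR||$ over pd $G$ and $H$ with $G_{11}=1$. A minimizer exists when $\hR$ is pd (Van Loan and Pitsianis, 1993), and any minimizer may be used. Statistics may be defined arbitrarily where a required minimizer or inverse does not exist.\medskip

\textbf{The test:} Put $X_n:=n^{-1/2}Z'(\Yb_0,W)$ and
\begin{equation}
\hk_{jn}:=\sigma_j^2(\hH^{-1/2}X_n\hG^{-1/2}),\qquad j=1,\dots,p.
\end{equation}
Fix $\alpha\in(0,1)$ and $q:=\chi^2_{d,1-\alpha}$. A \emph{critical value function} is a nondecreasing function $c:[0,\infty)\to[0,q]$. The conditional test is
\begin{equation}
\varphi_{AKP}:=1\{\hk_{pn}>c(\hk_{1n})\}.
\end{equation}
GKM24 obtain $c$ by linear interpolation in the tables of GKM19.\medskip

\textbf{The two-column model:} Let $\xi_1,\xi_2$ be independent $N(0,I_{d+1})$ vectors. For $\mu\in\Re^{d+1}$, let $\lambda_1\geq\lambda_2$ be the squared singular values of $(\xi_1,\mu+\xi_2)$. Their distribution depends on $\mu$ only through $||\mu||$. For any nondecreasing $c$, define
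\begin{equation}
\rho(c):=\sup_\mu P(\lambda_2>c(\lambda_1)).
\end{equation}

\noindent\textbf{Assumption CV:} $\rho(c)\leq\alpha$.

\begin{theorem}\label{akp}
Under Assumption IID, for every $\alpha\in(0,1)$ and every critical value function $c$,
\[
\alpha\leq AsySz(\varphi_{AKP};\cF_{AKP,a_n})\leq\rho(c),
\]
with equality on the right if $m_W=1$. Hence Assumption CV is sufficient for the asymptotic size to equal $\alpha$, and it is necessary if $m_W=1$.
\end{theorem}

\textbf{Comment.} Theorem 2 of GKM19 asserts Assumption CV for the tabulated functions, with $\alpha\in\{1\%,5\%,10\%\}$ and $d\leq20$, on the basis of numerical integration and simulation. With that input, Theorem \ref{akp} gives Theorem 1 of GKM24. By the necessity statement, no proof of their theorem can do without it. Section \ref{CV} examines the assumption.

\section{The Combined Test under General Conditional Heteroskedasticity}\label{Het}

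Let $\varphi_{MS}\in\{0,1\}$ be a model selection rule and $\varphi_{AR/AR,\alpha'}$ the AR/AR test at nominal size $\alpha'$, both defined below. For $\delta\in[0,\alpha)$, the combined test is
\begin{equation}\label{comb}
\varphi_{MS-AKP}:=\varphi_{MS}\,\varphi_{AR/AR,\alpha-\delta}+(1-\varphi_{MS})\,\varphi_{AKP}.
\end{equation}

\subsection{The two selection rules}

Let $\tau_n=o(n^{1/2})$ be a sequence of thresholds (called $c_n$ in GKM24).\smallskip

\textbf{Method 1:} $\varphi_{MS}:=1\{\widehat{K}_n>\tau_n\}$, where $\widehat{K}_n:=n^{1/2}||\hR^{-1/2}(\hG\otimes\hH-\hR)\hR^{-1/2}||$.\smallskip

\textbf{Method 2:} $\varphi_{MS}:=1\{KPST>\tau_n\}$, where $KPST$ is statistic (22) of Guggenberger, Kleibergen, and Mavroeidis (2023, GKM23 from now on). Let $\mathcal{R}$ be the rearrangement of matrix entries for which $\mathcal{R}(G\otimes H)=vec(G)vec(H)'$. Let $\widehat{L}_2$ and $\widehat{N}_2$ contain all left and right singular vectors of $\mathcal{R}(\hR)$ except the leading pair. Let $\overline{\psi}$ and $\widehat{\Omega}$ be the sample mean and covariance matrix of $\psi_i:=vec(\widehat{L}_2'\mathcal{R}(f_if_i')\widehat{N}_2)$. Then, with the Moore-Penrose inverse,
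\[
KPST:=n\,\overline{\psi}'\widehat{\Omega}^{+}\overline{\psi}.
\]
We set $KPST:=\infty$ if $\overline{\psi}$ is outside the range of $\widehat{\Omega}$. For pd $\hR$, the sum of the squared singular values of $\mathcal{R}(\hR)$ other than the largest is the squared distance from $\hR$ to its nearest KP (GKM23, Theorem 1). That is,
\begin{equation}\label{psi}
||\overline{\psi}||=||\hG\otimes\hH-\hR||.
\end{equation}

Let $\cF_1$ be the subset of $\cF_0$ on which $\kappa_{\min}(R_F)\geq\delta_2$ and, if Method 2 is used, $E_F||U_i\otimes\Zb_i||^4\leq B$.

\subsection{The AR/AR test}

For $\tg\in\Re^{m_W}$, let $\widehat{g}(\tg)$ and $\hS(\tg)$ be the sample mean and the centered sample covariance matrix of $g_i(\tg):=\Zb_i(\Yb_{0i}-W_i'\tg)$. Let $\widehat{J}:=n^{-1}\Zb'W$ have columns $\widehat{J}_s$. Let $\widehat{\Gamma}_s(\tg)$ be the sample covariance of $\Zb_iW_i^s$ with $g_i(\tg)$, where $W_i^s$ is the $s$-th entry of $W_i$. Suppressing the argument $\tg$, let $\widehat{D}$ have columns $-\widehat{J}_s+\widehat{\Gamma}_s\hS^{-1}\widehat{g}$, and put
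\begin{equation}
\widetilde{D}:=\hS^{-1/2}\widehat{D}+an^{-1/2}\zeta,\qquad HAR:=n||\hS^{-1/2}\widehat{g}||^2,\qquad HAR_\beta:=n||M_{\widetilde{D}}\hS^{-1/2}\widehat{g}||^2.
\end{equation}
Here $a>0$ is a constant and $\zeta\in\Re^{k\times m_W}$ has i.i.d.\ $N(0,1)$ entries independent of the data. Let $\hat{\sigma}_s^2$ be the sample variance of $||\hS^{-1/2}\Zb_iW_i^s||$, and
\[
ICS:=\sigma_{m_W}\big(\hS^{-1/2}\widehat{J}\,Diag\{\hat{\sigma}_1^{-1},\dots,\hat{\sigma}_{m_W}^{-1}\}\big).
\]
Given $\alpha_1\in(0,\alpha')$ and $K_L>0$, the test has two steps.
\begin{enumerate}
\item Let $CS$ consist of all $\tg$ with $HAR(\tg)<\chi^2_{k,1-\alpha_1}$, together with the two-stage least squares (2SLS) estimators, that is, the minimizers of $\widehat{g}(\tg)'\hQ^{-1}\widehat{g}(\tg)$.
\item Let $\alpha_2(\tg)$ equal $\alpha'-\alpha_1$ if $ICS(\tg)\leq K_L$, and $\alpha'$ otherwise. Reject if
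\[
\inf_{\tg\in CS}\big(HAR_\beta(\tg)-\chi^2_{d,1-\alpha_2(\tg)}\big)>0.
\]
\end{enumerate}

With $\Sigma_F:=E_F\varepsilon_i^2\Zb_i\Zb_i'$, let $\cF_{Het}$ be the subset of $\cF_1$ on which, for all $s$,
\begin{gather}
E_F||\Zb_i\varepsilon_i||^{2+\delta_1}\leq B,\qquad E_F||\Zb_iW_i'||^{2+\delta_1}\leq B,\qquad\kappa_{\min}(\Sigma_F)\geq\delta_2,\label{hetmom}\\
var_F||\Sigma_F^{-1/2}\Zb_iW_i^s||\geq\delta_2.\label{floor}
\end{gather}
The next lemma is a linear IV version of Theorem 8.1 in Andrews (2017). We prove it directly.

\begin{lemma}\label{arar}
Under Assumption IID, $AsySz(\varphi_{AR/AR,\alpha'};\cF_{Het})\leq\alpha'$ whenever $0<\alpha_1<\alpha'<1$.
\end{lemma}

\subsection{Main result}

\begin{theorem}\label{combined}
Suppose Assumption IID holds, $c$ is a critical value function, $\delta\geq0$, $0<\alpha_1<\alpha-\delta$, and $\varphi_{MS}$ is Method 1 or 2 with $\tau_n=o(n^{1/2})$. Then, for every $\cF\subset\cF_1$,
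\[
AsySz(\varphi_{MS-AKP};\cF)\leq\max\{\rho(c),\,AsySz(\varphi_{AR/AR,\alpha-\delta};\cF)\}.
\]
\end{theorem}

Since $\rho(c)\geq\alpha$ by Lemma \ref{cont} below, Theorem \ref{combined} and Lemma \ref{arar} give the following.

\begin{corollary}\label{main}
Under the conditions of Theorem \ref{combined}, $AsySz(\varphi_{MS-AKP};\cF_{Het})\leq\rho(c)$. If Assumption CV also holds, the asymptotic size is at most $\alpha$.
\end{corollary}

\textbf{Comments. 1.} Corollary 3 of GKM24 assumes in addition that the minimizer $\gamma_n^+$ of their AR criterion satisfies $\gamma_n^+=O_p(1)$ and $n^{1/2}\Pi_{Wn}(\gamma_n^+-\gamma_n)=O_p(1)$ along sequences local to KP structure. It also assumes $\delta>0$, $\tau_n\to\infty$, bounded $\gamma$, and further moments. None of these is used here. In particular the bound holds for $\delta=0$, a case GKM24 leave open.

\textbf{2.} Our setup departs from the printed one in two details. The first is the convention $KPST=\infty$. It never applies when the sample covariance matrix of the distinct entries of $f_if_i'$ is nonsingular, which corresponds to the case GKM23 consider. The second is (\ref{floor}), which GKM24 state without $\Sigma_F^{-1/2}$ although their $\hat{\sigma}_s$ contains $\hS^{-1/2}$. Our proof of Lemma \ref{arar} needs the two to match. It works equally if the factor is dropped from both. Theorem \ref{combined} does not involve (\ref{floor}). It applies to the parameter space of GKM24 as printed, for which they take the validity of the AR/AR test from Andrews (2017).

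\textbf{3.} Theorem 2 of GKM24 is an abstract version for an unspecified valid robust test and selection rule. Its assumptions sort sequences into two kinds. Along the first, the robust test is selected wpa1. Along the second, the covariance matrix tends to a KP, and a rejection by the robust test implies $\varphi_{AKP}=1$ wpa1. For pd limits and under Assumption CV, that version follows at once from Lemma \ref{couple} below.

\section{Critical values}\label{CV}

Let $z\sim N(0,1)$ and $S\sim\chi^2_d$ be independent. For $0<x<r$ define
\begin{equation}\label{pi}
\pi(x,r):=P\Big(S>x+\frac{xz^2}{r-x}\Big).
\end{equation}
As $x$ runs through $(0,r)$, this probability decreases continuously and strictly from 1 to 0. Let $c^*(r)$ be the solution $x$ of $\pi(x,r)=\alpha$, and let $c^*(0):=0$.

\begin{proposition}\label{cv}
(a) For every $\alpha\in(0,1)$ and $d\geq1$, $c^*$ is a critical value function, lies strictly below $q$, and satisfies Assumption CV.

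(b) Let $\alpha=5\%$ and $d=4$. Let $c$ be a critical value function that interpolates linearly between $c(57.4)=9.4$ and $c(1000)=9.48$, the last two entries of Table 1 in GKM24. Then $\rho(c)>0.0503$.
\end{proposition}

\textbf{Comments. 1.} With $c=c^*$, Theorem \ref{akp} and Corollary \ref{main} control size without any numerical input. Part (a) is the conditioning argument of Moreira (2003), with the unobserved conditioning statistic replaced by its upper bound $\lambda_1$. For $d=4$,
\[
\pi(x,r)=e^{-x/2}(1-x/r)^{1/2}\big(1+x/2+x/(2r)\big),
\]
which gives the following values at $\alpha=5\%$. Neither function dominates the other.
\begin{center}
\begin{tabular}{l|ccccccc}\hline\hline
$\hk_{1n}$ & 5.0 & 9.4 & 12.5 & 26.5 & 57.4 & 250 & 1000\\\hline
GKM24, Table 1 (interpolated) & 4.3 & 6.9 & 7.9 & 9.1 & 9.4 & 9.42 & 9.48\\
$c^*$ & 4.89 & 7.63 & 8.30 & 9.05 & 9.31 & 9.45 & 9.48\\\hline\hline
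\end{tabular}
\end{center}

\textbf{2.} By part (b) and Theorem \ref{akp}, the conditional test with the printed table, $m_W=1$, and $k=5$ has asymptotic size above 5.03\%. The combined test with Method 1 and $\tau_n\to\infty$ inherits this rejection probability in homoskedastic normal designs, where $\widehat{K}_n=O_p(1)$. An excess of this order is unimportant in applications, but it is the reason we state Assumption CV as a hypothesis.

\section{Conclusion}

Under the conditions of Corollary \ref{main}, size control of the combined test reduces to one inequality in a $2\times2$ Wishart model. The reduction is short because the Gaussian bound holds for every mean of deficient rank, so the mean need not converge. The function $c^*$ satisfies the inequality. We have not determined how far it can be lowered at small values of the largest eigenvalue.

\appendix
\section{Appendix}

Sections \ref{A1} and \ref{A2} prove Theorems \ref{akp} and \ref{combined}. Section \ref{A3} proves Lemma \ref{arar}, and Section \ref{A4} proves Proposition \ref{cv}.

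We use the weak law of large numbers (WLLN) and Lyapunov's central limit theorem (CLT) for triangular arrays. We also use Skorokhod's theorem, by which random vectors that converge in distribution have versions that converge almost surely, and the standard inequalities
\begin{equation}\label{sv}
\sigma_j(AXC)\leq\sigma_1(A)\sigma_j(X)\sigma_1(C),\qquad|\sigma_j(X+E)-\sigma_j(X)|\leq||E||.
\end{equation}
Finally, the Cauchy-Schwarz inequality gives the following rule.
\begin{itemize}
\item[(P)] If $n^{-1}\sum_i||x_i||^2=O_p(1)$ and $n^{-1}\sum_i||x_i^*-x_i||^2=o_p(1)$, then the first and second sample moments of the $x_i^*$ and the $x_i$ differ by $o_p(1)$.
\end{itemize}

\subsection{Proof of Theorem \ref{akp}}\label{A1}

\subsubsection{Gaussian lemmas}

Let $\Xi\in\Re^{k\times p}$ have i.i.d.\ $N(0,1)$ entries. The reduction in part (a) below is due to GKM19, who combine a random rotation with eigenvalue interlacing. Applying interlacing to the inverse matrix shortens the argument.

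\begin{lemma}\label{gauss}
Let $\Theta\in\Re^{k\times p}$ be nonrandom with rank less than $p$, and let $\kappa_j:=\sigma_j^2(\Theta+\Xi)$.

(a) $P(\kappa_p>c(\kappa_1))\leq\rho(c)$ for every nondecreasing $c:[0,\infty)\to\Re$.

(b) $\kappa_p\to_d\chi^2_d$ as $\sigma_{p-1}(\Theta)\to\infty$.
\end{lemma}

\noindent\textbf{Proof.} Multiplying on the right by an orthogonal matrix, we may assume that the first column of $\Theta$ is zero. Let $X:=\Theta+\Xi$, which has full column rank a.s.

(a) Write $X=(X_1,X_2)$, where $X_1$ has two columns. The orthogonal complement of $X_2$ has dimension $d+1$. Given $X_2$, the coordinates of $M_{X_2}X_1$ in an orthonormal basis of that complement follow the two-column model for some $\mu$. Let $\lambda_1\geq\lambda_2$ be the eigenvalues of $X_1'M_{X_2}X_1$. The inverse of this matrix is the upper left $2\times2$ block of $(X'X)^{-1}$, so $1/\lambda_1$ and $1/\lambda_2$ lie in $[1/\kappa_1,1/\kappa_p]$. Thus
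\[
\kappa_p\leq\lambda_2\leq\lambda_1\leq\kappa_1,
\]
and $\kappa_p>c(\kappa_1)$ implies $\lambda_2>c(\lambda_1)$. Given $X_2$, the last event has probability at most $\rho(c)$.

(b) Now write $X=(x,X_3)$, where $x$ is the first column. By the partitioned inverse formula,
\[
(X'X)^{-1}=Diag\{0,(X_3'X_3)^{-1}\}+vv'/x'M_{X_3}x,\qquad v':=(1,-x'X_3(X_3'X_3)^{-1}).
\]
Here $x'M_{X_3}x\sim\chi^2_d$, and $\sigma_{p-1}(X_3)\to_p\infty$ by (\ref{sv}). Hence $1/\kappa_p=1/x'M_{X_3}x+o_p(1)$. $\square$\medskip

In the two-column model put $r:=||\mu+\xi_2||^2$, $z:=\xi_1'(\mu+\xi_2)/r^{1/2}$, and $S:=||\xi_1||^2-z^2$. Then $r$, $z\sim N(0,1)$, and $S\sim\chi^2_d$ are independent, and $\lambda_1,\lambda_2$ are the eigenvalues of
\begin{equation}\label{gram}
\begin{pmatrix}z^2+S&zr^{1/2}\\ zr^{1/2}&r\end{pmatrix},\qquad\text{so that}\quad r\leq\lambda_1\leq r+z^2+S,\quad\lambda_1\lambda_2=rS.
\end{equation}

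\begin{lemma}\label{cont}
Let $c$ be a critical value function and $c_\eta(x):=c(\max\{(1-\eta)x-\eta,0\})-2\eta$ for $\eta\in(0,1)$. Then $\rho(c)\geq\alpha$, and $\rho(c_\eta)\to\rho(c)$ as $\eta\to0$.
\end{lemma}

\noindent\textbf{Proof.} Write $\lambda_j(t)$ for the eigenvalues at $\mu=(t,0,\dots,0)'$. By (\ref{gram}) they extend continuously to $t\in[0,\infty]$, with $\lambda_1(\infty)=\infty$ and $\lambda_2(\infty)\sim\chi^2_d$. Set $c(\infty):=\sup c$. For finite $t$ the pair has a density, and $c$ has at most countably many jumps. So for each $t\in[0,\infty]$,
\begin{equation}\label{null}
c\text{ is continuous at }\lambda_1(t)\text{ and }\lambda_2(t)\neq c(\lambda_1(t))\quad\text{a.s.}
\end{equation}
Let $t_l\to t$ and $\eta_l\to0$. By (\ref{null}) and dominated convergence, the rejection probabilities of $c_{\eta_l}$ and of $c$ at $t_l$ both tend to $P(\lambda_2(t)>c(\lambda_1(t)))$. Since $[0,\infty]$ is compact, the difference between the rejection probabilities of $c_\eta$ and $c$ tends to zero uniformly in $t$. At $t=\infty$ the limit is at least $\alpha$, because $c\leq q$. $\square$

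\subsubsection{Approximation by the Gaussian model}

Consider a sequence $(\gamma_n,\Pi_{Wn},\Pi_{Yn},F_n)$ in $\cF_0$, where $n$ may run through a subsequence. Call it \emph{convergent} if $Q_{F_n}\to Q$ and $R_{F_n}\to R$. Call it a \emph{KP sequence} if, in addition, $R=G\otimes H$ with pd $G$ and $H$ and $G_{11}=1$. Nothing is required of $\gamma_n$ or $\Pi_{Wn}$.

As usual (see Andrews, Cheng, and Guggenberger, 2020), the asymptotic size of a test is the limit of its rejection probabilities along some sequence. Because $Q_F$ and $R_F$ are bounded on $\cF_0$, that sequence can be taken to be convergent.

\begin{lemma}\label{cons}
Along a convergent sequence, $\hQ\to_pQ$, $vec(n^{-1/2}Z'U)\to_dN(0,R)$, and $\hR\to_pR$. Along a KP sequence, also $\hG\to_pG$ and $\hH\to_pH$.
\end{lemma}

\noindent\textbf{Proof.} The first two limits are the WLLN and the CLT. By (\ref{rf}) and $Z'Z=nI_k$, we have $f_i=(U_i-n^{-1}U'ZZ_i)\otimes Z_i$. Hence
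\begin{equation}\label{resid}
\textstyle\sum_i||f_i-U_i\otimes Z_i||^2\leq||n^{-1/2}Z'U||^2\;n^{-1}\sum_i||Z_i||^4=O_p(1),
\end{equation}
and $\hR\to_pR$ by (P) and the WLLN. Along a KP sequence, the minimizing property gives
\[
||\hG\otimes\hH-\hR||\leq||G\otimes H-\hR||\to_p0,
\]
so $\hG\otimes\hH\to_pG\otimes H$. The upper left block yields $\hH\to_pH$. The traces of the blocks then yield $\hG\to_pG$. $\square$\medskip

Coupling a statistic with its Gaussian counterpart is a familiar route to uniformity; for weak IVs see Mikusheva (2010). Here (\ref{sv}) makes it immediate.

\begin{lemma}\label{couple}
Along a KP sequence, $\hk_{pn}=O_p(1)$ and, for every critical value function $c$,
\[
\lim_{\eta\downarrow0}\limsup_nP(\hk_{pn}>c(\hk_{1n})-\eta)\leq\rho(c).
\]
\end{lemma}

\noindent\textbf{Proof.} By (\ref{rf}), $\hH^{-1/2}X_n\hG^{-1/2}=A_n(\Theta_n+\Xi_n)C_n$, where
\begin{align*}
\Theta_n&:=n^{1/2}H^{-1/2}Q^{1/2}\Pi_{Wn}(\gamma_n,I_{m_W})G^{-1/2},&A_n&:=\hH^{-1/2}\hQ^{1/2}Q^{-1/2}H^{1/2},\\
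\Xi_n&:=A_n^{-1}\hH^{-1/2}(n^{-1/2}Z'U)G^{-1/2},&C_n&:=G^{1/2}\hG^{-1/2}.
\end{align*}
The matrix $\Theta_n$ is nonrandom and has rank less than $p$. By Lemma \ref{cons}, $(A_n,C_n,\Xi_n)\to_d(I_k,I_p,\Xi)$. By Skorokhod's theorem we may assume that this convergence is almost sure.

Put $\kappa_{jn}:=\sigma_j^2(\Theta_n+\Xi)$. Applying (\ref{sv}) with $A_n,C_n$ and with their inverses gives $\hk_{jn}^{1/2}=(1+o(1))\kappa_{jn}^{1/2}+o(1)$, whatever the size of $\Theta_n$. Therefore
\begin{equation}\label{approx}
|\hk_{jn}-\kappa_{jn}|\leq o(1)(1+\kappa_{jn})\quad\text{a.s.}
\end{equation}
Also $\kappa_{pn}\leq||\Xi||^2$, because $\sigma_p(\Theta_n)=0$. So $\hk_{pn}=O_p(1)$, and for fixed $\eta\in(0,1)$ we have $\hk_{pn}\leq\kappa_{pn}+\eta$ and $\hk_{1n}\geq(1-\eta)\kappa_{1n}-\eta$ wpa1. By Lemma \ref{gauss}(a),
\[
P(\hk_{pn}>c(\hk_{1n})-\eta)\leq P(\kappa_{pn}>c_\eta(\kappa_{1n}))+o(1)\leq\rho(c_\eta)+o(1).
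\]
Now apply Lemma \ref{cont}. $\square$\medskip

\noindent\textbf{Proof of Theorem \ref{akp}.} On $\cF_{AKP,a_n}$ the product $||G_F||\,||\overline{H}_F||=||G_F\otimes\overline{H}_F||$ is bounded, and both matrices have eigenvalues at least $\delta_2$. They therefore lie in compact sets of pd matrices, and every sequence has a KP subsequence. The upper bound follows from Lemma \ref{couple}.

For the lower bounds, take any KP sequence in $\cF_{AKP,a_n}$. We may change $\Pi_{Wn}$ freely without leaving the space. If $\Pi_{Wn}$ is a fixed matrix of rank $m_W$, then $\sigma_{p-1}(\Theta_n)\to\infty$. By (\ref{approx}) and Lemma \ref{gauss}(b), $\hk_{pn}\to_d\chi^2_d$. Since $c\leq q$, the asymptotic size is at least $\alpha$.

If $m_W=1$, fix $t\geq0$ and scale $\Pi_{Wn}$ so that $\sigma_1(\Theta_n)=t$. Then $(\kappa_{1n},\kappa_{2n})$ is distributed as $(\lambda_1(t),\lambda_2(t))$. By (\ref{approx}) and (\ref{null}), the rejection probability tends to $P(\lambda_2(t)>c(\lambda_1(t)))$. Take the supremum over $t$. $\square$

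\subsection{Proof of Theorem \ref{combined}}\label{A2}

It suffices to bound the limiting rejection probability along a convergent sequence in $\cF$. Its limit $R$ is pd. Let $\mathcal{K}$ be the set of KPs of positive semidefinite $p\times p$ and $k\times k$ matrices. This set is closed, as is seen by scaling the first factor to norm one.\medskip

\textbf{Case 1: $R\notin\mathcal{K}$.} Since $\hR\to_pR$, there is an $e>0$ with $||\hG\otimes\hH-\hR||\geq e$ wpa1. By (\ref{psi}) and $||\psi_i||\leq||f_i||^2$, it follows that wpa1
\[
\widehat{K}_n\geq n^{1/2}e/\sigma_1(\hR),\qquad KPST\geq ne^2\big/\big(n^{-1}\textstyle\sum_i||f_i||^4\big).
\]
The first denominator is $O_p(1)$. Under Method 2 so is the second, by (\ref{resid}) and the fourth moment bound in $\cF_1$. As $\tau_n=o(n^{1/2})$, the AR/AR test is selected wpa1. The limiting rejection probability is thus at most $AsySz(\varphi_{AR/AR,\alpha-\delta};\cF)$.\medskip

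\textbf{Case 2: $R\in\mathcal{K}$.} Because $R$ is pd, this is a KP sequence. Suppose $HAR(\tg)<q$ for some $\tg$. Then $\tg\in CS$, since $q<\chi^2_{k,1-\alpha_1}$, and
\[
HAR_\beta(\tg)\leq HAR(\tg)<q\leq\chi^2_{d,1-\alpha_2(\tg)},
\]
so the AR/AR test accepts. A rejection by that test therefore implies $\inf_{\tg}HAR(\tg)\geq q\geq c(\hk_{1n})$. Here and below, $\tg$ ranges over the points where $\hS(\tg)$ is nonsingular. We claim that
\begin{equation}\label{dom}
\inf_{\tg}HAR(\tg)\leq\hk_{pn}+o_p(1).
\end{equation}
Given the claim, for each $\eta>0$ a rejection by either test in (\ref{comb}) implies $\hk_{pn}>c(\hk_{1n})-\eta$, outside an event of vanishing probability. Lemma \ref{couple} then bounds the limiting rejection probability by $\rho(c)$.

To prove (\ref{dom}) we evaluate $HAR$ at the minimizer of the AKP criterion, as GKM24 do. We normalize the minimizer to unit length, which makes a condition on $\gamma_n^+$ unnecessary. For $b\in\Re^p$, let $\Sigma_n(b)$ be the sample covariance matrix of $Z_i(\Yb_{0i},W_i')b$, and put
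\[
h_n(b):=b'X_n'\Sigma_n(b)^{-1}X_nb.
\]
Then $HAR(\tg)=h_n((1,-\tg')')$. The function $h_n$ is invariant to the scale of $b$ and continuous where $\Sigma_n(b)$ is nonsingular. Hence $\inf_{\tg}HAR(\tg)\leq h_n(b)$ at every such $b$, even one whose first entry is zero.

Let $\hat{b}$ be a unit vector attaining
\[
\hk_{pn}=\min_{b\neq0}\;b'X_n'\hH^{-1}X_nb\,/\,b'\hG b.
\]
Since $\hk_{pn}=O_p(1)$, Lemma \ref{cons} gives $X_n\hat{b}=O_p(1)$. Splitting $(\Yb_0,W)$ into residuals and fitted values,
\[
Z_i(\Yb_{0i},W_i')\hat{b}=(\hat{b}\otimes I_k)'f_i+n^{-1/2}Z_iZ_i'X_n\hat{b}.
\]
The last term has sample mean square $O_p(n^{-1})$, and $\sum_if_i=0$. By (P) and Lemma \ref{cons},
\[
\Sigma_n(\hat{b})=(\hat{b}\otimes I_k)'\hR(\hat{b}\otimes I_k)+o_p(1)=(\hat{b}'\hG\hat{b})\hH+o_p(1).
\]
The eigenvalues of the right side are bounded away from zero wpa1. Thus $h_n(\hat{b})=\hk_{pn}+o_p(1)$, which proves (\ref{dom}). $\square$

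\subsection{Proof of Lemma \ref{arar}}\label{A3}

The division into two cases follows Andrews (2017), and the independence of $\widehat{D}$ and $\widehat{g}$ in the limit goes back to Kleibergen (2005). Columns are rescaled as in Andrews and Guggenberger (2019), but by a matrix that needs no sorting of rates.

Take a sequence in $\cF_{Het}$. By (\ref{hetmom}) we may assume that $Q_{F_n}\to Q$, $\Sigma_{F_n}\to\Sigma$, $J_n:=E_{F_n}\Zb_iW_i'\to J$, and that the covariance matrix of $vec(\Zb_i(\varepsilon_i,W_i'))$ converges. Statistics without an argument are evaluated at the true $\gamma_n$. By the WLLN and the CLT, $\hS\to_p\Sigma$, $\widehat{J}\to_pJ$, and $n^{1/2}\widehat{g}\to_d\xi\sim N(0,\Sigma)$.\medskip

\textbf{Case 1: $J$ has rank $m_W$.} The 2SLS estimator $\overline{\gamma}$ satisfies
\[
\overline{\gamma}-\gamma_n=(\widehat{J}'\hQ^{-1}\widehat{J})^{-1}\widehat{J}'\hQ^{-1}\widehat{g}=O_p(n^{-1/2}).
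\]
By (P), $\hS(\overline{\gamma})\to_p\Sigma$ and $\widetilde{D}(\overline{\gamma})\to_p-\Sigma^{-1/2}J$. Also $\widehat{g}(\overline{\gamma})=\widehat{g}-\widehat{J}(\overline{\gamma}-\gamma_n)$, and the projection in $HAR_\beta$ removes the second term in the limit. So
\[
HAR_\beta(\overline{\gamma})\to_d||M_{\Sigma^{-1/2}J}\Sigma^{-1/2}\xi||^2\sim\chi^2_d.
\]
Since $\overline{\gamma}\in CS$ and $\alpha_2\leq\alpha'$, the limiting rejection probability is at most $\alpha'$.\medskip

\textbf{Case 2: $J$ has rank less than $m_W$.} By (P), the WLLN, and (\ref{floor}), $\hat{\sigma}_s^2\geq\delta_2/2$ wpa1. Hence $ICS\to_p0$, and $\alpha_2(\gamma_n)=\alpha'-\alpha_1$ wpa1. A rejection then requires
\[
HAR\geq\chi^2_{k,1-\alpha_1}\quad\text{or}\quad HAR_\beta>\chi^2_{d,1-\alpha'+\alpha_1}.
\]
As $HAR\to_d\chi^2_k$, Bonferroni's inequality completes the proof once we show $HAR_\beta\to_d\chi^2_d$.

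The $s$-th column of $n^{1/2}(\widehat{D}+J_n)$ is $-n^{1/2}(\widehat{J}-J_n)_s+\widehat{\Gamma}_s\hS^{-1}n^{1/2}\widehat{g}$. These columns and $n^{1/2}\widehat{g}$ have a joint normal limit, in which the columns are uncorrelated with $\xi$. Therefore
\[
E_n:=n^{1/2}(\widehat{D}+J_n)+a\hS^{1/2}\zeta\to_dE
\]
jointly with $n^{1/2}\widehat{g}$, where $E$ is independent of $\xi$. Because $a>0$, $E$ has a density.

Write $-n^{1/2}J_n=O_nP_n$ in polar form, with $O_n'O_n=I_{m_W}$ and $P_n$ positive semidefinite. Put $T_n:=(I_{m_W}+P_n)^{-1}$. Both $O_n$ and $T_n$ are bounded, so we may assume $O_n\to O$ and $T_n\to T$. Then
\[
n^{1/2}\hS^{1/2}\widetilde{D}T_n=O_n(I_{m_W}-T_n)+E_nT_n\to_dL:=O(I_{m_W}-T)+ET.
\]
The determinant of $L'L$ is a polynomial in $E$ that equals one at $E=O$. So $L$ has full column rank a.s. Since $M_{\widetilde{D}}=M_{n^{1/2}\widetilde{D}T_n}$, the continuous mapping theorem gives $HAR_\beta\to_d||M_{\Sigma^{-1/2}L}\Sigma^{-1/2}\xi||^2$. Given $L$, this limit is $\chi^2_d$. $\square$

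\subsection{Proof of Proposition \ref{cv}}\label{A4}

For $0<x<r$, the matrix in (\ref{gram}) minus $xI_2$ is pd if and only if $(S-x)(r-x)>xz^2$. Hence $P(\lambda_2>x\mid r)=\pi(x,r)$.\smallskip

(a) By (\ref{pi}), $\pi(x,r)$ increases in $r$ and is smaller than $P(S>x)$. So $c^*$ is increasing and $c^*<q$. Since $\lambda_1\geq r$,
\[
P(\lambda_2>c^*(\lambda_1)\mid r)\leq P(\lambda_2>c^*(r)\mid r)=\alpha.
\]

(b) Take $||\mu||=18$. Then $r=(18+u)^2+w$ with $u\sim N(0,1)$ and $w\sim\chi^2_4$. If $|u|\leq3.5$ and $w\leq30$, then $r\in[200,500]$. So $P(r\in[200,500])>0.999$. Also $P(z^2+S>50)<10^{-8}$.

If $r\in[200,500]$ and $z^2+S\leq50$, then (\ref{gram}) gives
\[
c(\lambda_1)\leq c(r+50)=9.4+0.08\,\frac{r-7.4}{942.6}\leq x_r:=9.4+10^{-4}r\leq9.45.
\]
The $\chi^2_4$ tail function $\Psi(x):=(1+x/2)e^{-x/2}$ is decreasing, and convex for $x\geq2$. By Jensen's inequality and $Ez^2=1$,
\[
\pi(x_r,r)=E\Psi\Big(x_r+\frac{x_rz^2}{r-x_r}\Big)\geq\Psi\Big(x_r+\frac{9.45}{r-9.45}\Big).
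\]
The last argument is convex in $r$ and below $9.47$ at $r=200$ and at $r=500$. Hence $\pi(x_r,r)\geq\Psi(9.47)=5.735\,e^{-4.735}>0.05036$ on $[200,500]$. Altogether,
\[
\rho(c)\geq0.999\times0.05036-10^{-8}>0.0503.\qquad\square
\]

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Andrews, D. W. K. (2017). Identification-robust subvector inference. Cowles Foundation Discussion Paper 2105.
\item Andrews, D. W. K., X. Cheng, and P. Guggenberger (2020). Generic results for establishing the asymptotic size of confidence sets and tests. \emph{Journal of Econometrics} 218, 496--531.
\item Andrews, D. W. K. and P. Guggenberger (2019). Identification- and singularity-robust inference for moment condition models. \emph{Quantitative Economics} 10, 1703--1746.
\item Dufour, J.-M. and M. Taamouti (2005). Projection-based statistical inference in linear structural models with possibly weak instruments. \emph{Econometrica} 73, 1351--1365.
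\item Guggenberger, P., F. Kleibergen, and S. Mavroeidis (2019). A more powerful subvector Anderson Rubin test in linear instrumental variables regression. \emph{Quantitative Economics} 10, 487--526.
\item Guggenberger, P., F. Kleibergen, and S. Mavroeidis (2023). A test for Kronecker product structure covariance matrix. \emph{Journal of Econometrics} 233, 88--112. Numbering as in arXiv:2010.10961.
\item Guggenberger, P., F. Kleibergen, and S. Mavroeidis (2024). A powerful subvector Anderson-Rubin test in linear instrumental variables regression with conditional heteroskedasticity. \emph{Econometric Theory} 40, 957--1002. Numbering as in arXiv:2103.11371.
\item Guggenberger, P., F. Kleibergen, S. Mavroeidis, and L. Chen (2012). On the asymptotic sizes of subset Anderson-Rubin and Lagrange multiplier tests in linear instrumental variables regression. \emph{Econometrica} 80, 2649--2666.
\item Hoekstra, J. and F. Windmeijer (2026). Best feasible conditional critical values for a more powerful subvector Anderson-Rubin test. arXiv:2601.17843.
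\item Inoue, A., \`{O}. Jord\`{a}, and G. M. Kuersteiner (2025). Uniform validity of the subset Anderson-Rubin test under heteroskedasticity and nonlinearity. arXiv:2507.01167.
\item Kleibergen, F. (2005). Testing parameters in GMM without assuming that they are identified. \emph{Econometrica} 73, 1103--1123.
\item Mikusheva, A. (2010). Robust confidence sets in the presence of weak instruments. \emph{Journal of Econometrics} 157, 236--247.
\item Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. \emph{Econometrica} 71, 1027--1048.
\item Van Loan, C. F. and N. Pitsianis (1993). Approximation with Kronecker products. In \emph{Linear Algebra for Large Scale and Real-Time Applications}, 293--314. Kluwer.
\end{list}

\end{document}
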